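# Risk-Consistent Multi-Class Learning from Label Proportions in Time Nearly Linear in the Bag Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk-consistent estimator for multiclass learning from label proportions (MCLLP) weights each candidate label by its posterior probability given the class counts of the bag. For $K$ instances and $C$ classes, known exact algorithms take time $K^{\Theta(C)}$, and the permanent algorithm of Chen, Guo, Vigoda and Yang approximates the likelihood of the counts in time $\tilde O(K^3)$. We show that a nearly linear dependence on $K$ suffices for arbitrary model predictions. The posterior can be sampled in time $\tilde O(KC^{5/2})$, and the likelihood can be approximated to relative error $\varepsilon$ in time $\tilde O(KC^{5/2}+KC^2/\varepsilon^2)$. All $KC$ weights can be approximated to relative error $\varepsilon$ at the cost of one matrix scaling and an additive term that depends only polylogarithmically on $K$. In contrast, exact computation requires time $K^{\Omega(C)}$ under the exponential time hypothesis.

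## 1. Introduction

Weakly supervised learning replaces individual labels with information that is cheaper or less sensitive. In learning from label proportions (LLP), instances arrive in bags, and only the class counts of each bag are revealed (Quadrianto et al., 2009).

For MCLLP, Kobayashi et al. (2022) derived a risk-consistent (RC) estimator, which averages the supervised loss over all labelings that agree with the counts. It applies to any loss and has nonnegative weights. Its drawback is its cost, and their experiments evaluate it only for $K\le 8$. For larger bags they use a heuristic based on the mean prediction. A later version of their paper leaves an approximation with provable guarantees as future work.

The RC weights are ratios of $K\times K$ permanents, so polynomial-time approximation follows from Jerrum et al. (2004). However, even the recent algorithm of Chen et al. (2026b) takes cubic time, whereas the other parts of a training step take time linear in $K$. The question is whether the true posterior can be used at a cost per instance that hardly grows with the bag and is polynomial in the number of classes.

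This study gives a positive answer. Its contributions are the following.

- We sample the posterior, and approximate its marginals and normalizing constant, in time nearly linear in $K$ and polynomial in $C$. This gives an approximation scheme of the same complexity for every nonnegative permanent with $C$ distinct columns.
- We reduce the relative approximation of all RC weights to a core bag whose size is polylogarithmic in $K$. For large bags, the total cost is nearly the size of the input.
- We prove that the exponent of exact computation must grow linearly with $C$, assuming the exponential time hypothesis (ETH).

## 2. Formulations and Related Studies

This section defines the computational problem and reviews the closest results.

### 2.1. Label Proportions Learning

Consider a bag $(X^{(1)},\dots,X^{(K)})$ with count vector $s\in\mathbb Z^C$. Let $p_{ky}$ be the probability that the current model assigns to class $y$ for instance $k$. For $Y\in[C]^K$, let $S(Y)$ be its count vector, and set

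$$
p(Y)=\prod_k p_{kY_k},\qquad F_p(t)=\sum_{S(Y)=t}p(Y).
$$

Thus $F_p(s)$ is the likelihood of the counts. We write $F_p^{-k}$ for the same function without instance $k$, and $e_y$ for a unit vector. Let $\pi_t$ be the law $p(Y)$ conditioned on $S(Y)=t$. The posterior is $\pi=\pi_s$, and the **RC weights** are

$$
w_{ky}=\pi(Y_k=y)=\frac{p_{ky}F_p^{-k}(s-e_y)}{F_p(s)}. \tag{1}
$$

Absent classes can be deleted, so we assume $s_y\ge1$ and $2\le C\le K$. We fix $\rho\ge2$ such that every nonzero $p_{ky}$ is at least $e^{-\rho}$.

Other MCLLP methods match mean predictions (Ardehaly & Culotta, 2017), assign pseudo-labels by optimal transport (Dulac-Arnold et al., 2019), or debias the loss for randomly formed bags (Applebaum et al., 2025). They do not compute (1).

### 2.2. Permanents

If column $y$ of $p$ is repeated $s_y$ times, the resulting matrix has permanent $s!\,F_p(s)$, where $s!=\prod_y s_y!$. Dynamic programming computes it in time $K^{O(C)}$; see also Barvinok (1996). Matrix scaling approximates it within a factor $\exp(O(C\log K))$ (Anari et al., 2021).

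For general matrices, the scheme of Jerrum et al. (2004) was accelerated to $\tilde O(K^7)$ by Bezáková et al. (2008), to $\tilde O(K^6)$ by Chen et al. (2026a), and to $\tilde O(K^3/\varepsilon^2)$ by Chen et al. (2026b).

Our sampler shares several ideas with this literature. Annealing with learned hole weights is due to Jerrum et al. (2004), and the complementary encoding of paths to Jerrum & Sinclair (1989). Chen et al. (2026a) route flow along a coupling to estimate hole weights. Chen et al. (2026b) rescale the matrix by one hole weight per column, and Lemma A.2 is a version of their rescaling bound for repeated columns. They also prove a spectral gap for resampling chains with occupancy-dependent rates, which we do not use.

These running times are stated in terms of the order $K$ of the matrix. To obtain nearly linear time, we make the path lengths and the number of annealing stages depend on $C$ instead, up to logarithms.

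### 2.3. Poisson Multinomial Distributions

The function $F_p$ is a Poisson multinomial distribution. Such distributions are close in total variation to the sum of a discretized Gaussian and a small Poisson multinomial vector (Daskalakis et al., 2015; 2016). Our core bag is in the same spirit. However, $F_p(s)$ can be as small as $K^{-\Omega(C)}$ even at the mode, so those total variation bounds do not control (1).

## 3. Learning from Large Bags

We first describe how approximate posteriors enter the risk. We then state the guarantees and present the two methods.

### 3.1. Risk Estimation

For $n$ bags and a loss $l$ with values in $[0,M]$, the RC estimator is, up to normalization,

$$
\hat R_{rc}(f)=\frac1{nK}\sum_{i=1}^n\sum_{k,y}w^{(i)}_{ky}\,l(f(X_i^{(k)}),y).
$$

It is unbiased for the supervised risk $R(f)$ when the labels are conditionally independent with probabilities $p$.

Replacing the weights by a labeling whose law is within total variation $\delta$ of $\pi$ changes the expectation by at most $M\delta$. Replacing them by approximations within a factor $e^{\pm\varepsilon}$ changes $\hat R_{rc}(f)$ by at most $(e^\varepsilon-1)M$, simultaneously for all $f$. In the latter case, a minimizer over a class $\mathcal F$ has excess risk at most

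$$
2\sup_{f\in\mathcal F}|\hat R_{rc}(f)-R(f)|+2(e^\varepsilon-1)M .
$$

Hence uniform estimation bounds for the exact estimator carry over.

### 3.2. Complexity Analysis

We count real arithmetic, exponentials, logarithms, and uniform or Gaussian draws at unit cost. The notation $\tilde O$ hides powers of $\log(K\rho/(\varepsilon\delta))$, where $\varepsilon,\delta\in(0,1/2)$. All implicit constants and powers are absolute.

**Theorem 3.1.** *For every $p\ge0$ with $F_p(s)>0$, randomized algorithms achieve the following.*

1. *In time $\tilde O(KC^{5/2})$, output a labeling whose law is within total variation $\delta$ of $\pi$.*
2. *In time $\tilde O(KC^{5/2}+KC/\varepsilon^2)$, output all RC weights within additive error $\varepsilon$, with probability at least $1-\delta$.*
3. *In time $\tilde O(KC^{5/2}+KC^2/\varepsilon^2)$, output $F_p(s)$ within a factor $e^{\pm\varepsilon}$, with probability at least $1-\delta$.*

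Part 3 improves on $\tilde O(K^3/\varepsilon^2)$ by a polynomial factor whenever $C\le K^{4/5-c}$ for a fixed $c>0$. When $C$ is polylogarithmic in $K$, the improvement is a factor $K^2$ up to logarithms.

For the weights, the leading term can be reduced further and the error can be made relative.

**Theorem 3.2.** *For every $p>0$, all RC weights can be computed within a factor $e^{\pm\varepsilon}$, with probability at least $1-\delta$, in time*

$$
\tilde O(KC\rho)+\operatorname{poly}\big(C,\rho,\log K,1/\varepsilon,\log(1/\delta)\big).
$$

The output consists of $KC$ numbers. The bound is therefore optimal up to logarithms when $\rho$ is polylogarithmic and $K$ exceeds a fixed polynomial in $C/\varepsilon$.

**Theorem 3.3.** *Assume ETH. For no computable function $g$ can $F_p(s)$, or the RC weights, be computed exactly for positive rational $p$ in time $g(C)K^{o(C)}$ times a polynomial in the input length.*

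The proofs are given in Appendices A, B and C.

### 3.3. Sampling Method

Rescaling the rows and columns of $p$ does not change $\pi$. We first replace $p$ by an approximate entropic optimal transport plan $q$, whose rows sum to one and whose column sums are close to $s$. Then $F_q(s)\ge e^{-A}$, where $A=1+C+C\log K$.

Next we soften the count constraint. For $\beta\ge0$, define

$$
G_\beta(t)=\sum_Yq(Y)e^{-\beta\|S(Y)-t\|^2},\qquad
\nu_\beta(Y)=\frac{q(Y)e^{-\beta\|S(Y)-s\|^2}}{G_\beta(s)},\qquad
\zeta_a(\beta)=\log\frac{G_\beta(s-e_a)}{G_\beta(s)} .
$$

Labelings with $S(Y)\ne s$ contribute at most $e^{-A}$ to $G_A(s)$. Therefore

$$
\nu_A(S=s)\ge\tfrac12,\qquad \nu_A(\,\cdot\mid S=s)=\pi. \tag{2}
$$

The sampler uses one offset $z_a>0$ per class. We call $z$ **balanced at $\beta$** if $|\log z_a-\zeta_a(\beta)|\le3$ for all $a\in[C]$. Put

$$
z_0=1,\quad e_0=0,\quad B=1+1/\beta,\quad T=T_\beta=C(K+CB),\quad
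\tilde q_{ka}=\frac{q_{ka}z_a}{\sum_{y\in[C]}q_{ky}z_y}.
$$

A state is a triple $(d,a,Y)$ with $d,a\in\{0,\dots,C\}$. Here $d$ is a surplus label, called the root, and $a$ is a missing label. All triples $(d,d,Y)$ are identified with one *closed* state $Y$. The weight of a state is

$$
W(d,a,Y)=\frac{z_d}{z_a}\cdot\frac{q(Y)e^{-\beta\|S(Y)-s-e_d+e_a\|^2}}{G_\beta(s)} .
$$

Let $Y^{k\to a}$ denote $Y$ with its $k$th label replaced by $a$. For each root $d$ and each $a\ge1$, there are two kinds of undirected edges.

- For each $k$, a *relabeling edge* joins $(d,a,Y)$ to $(d,Y_k,Y^{k\to a})$. Its conductance is $W(d,a,Y)\tilde q_{ka}$, which has the same value from either end.
- A *slack edge* joins $(d,a,Y)$ to $(d,0,Y)$. Its conductance is $B\,(W(d,a,Y)+W(d,0,Y))$.

We multiply all conductances of root $0$ by $C$, and add a loop of conductance $T\nu_\beta(Y)$ at each closed state. The **walk** stays in place with probability $1/2$. Otherwise it follows an incident edge chosen in proportion to its conductance.

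For balanced offsets, its relaxation time is $O(T_\beta)$, which is $O(KC)$ once $\beta\ge C/K$. The reason is that two posterior samples are opposite corners of a random hypercube, each edge of which changes labels along a simple cycle of classes.

The offsets are learned along the schedule

$$
\beta_0=\frac1{K+4},\qquad \beta_{j+1}=\min\Big\{A,\ \beta_j+\frac1{D(\beta_j)}\Big\},\qquad D(\beta)=\min\Big\{K+4,\frac{2A}\beta\Big\},
$$

which reaches $\beta_J=A$ after $J=\tilde O(C)$ stages.

**Algorithm 1: learning the offsets.** Set $z^0=(1,\dots,1)$ and draw $Y^0\sim\nu_{\beta_0}$ by rejection from $q$. For $j=0,\dots,J-1$:

1. Run the walk at $(\beta_j,z^j)$ from $Y^j$, and estimate every $\zeta_a(\beta_j)$ within $C^{-1/4}$.
2. Add independent Gaussian noise to the estimates and exponentiate them to obtain $z^{j+1}$.
3. Run the walk at $(\beta_{j+1},z^{j+1})$ from $Y^j$ to obtain $Y^{j+1}$.

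The noise limits the dependence between the new offsets and the starting labeling, as in adaptive data analysis (Dwork et al., 2015). The offsets are then frozen, and fresh passes through the schedule produce the outputs of Theorem 3.1.

### 3.4. Approximation Method

The algorithm of Theorem 3.2 also starts from $q$. It measures the confusion between classes $a$ and $b$ by $c_{ab}=\sum_kq_{ka}q_{kb}$, and merges classes into groups when this quantity is large. Inside a group, the RC weights of an instance are nearly proportional to its row of $q$.

Between groups, only a few instances leave their most likely group. We keep the instances most likely to do so and replace the others by a small number of artificial instances. The resulting core determines all the weights within the required factor.

## 4. Conclusion

The posterior behind the RC estimator can be sampled and approximated in time nearly linear in the bag size, although exact evaluation needs time $K^{\Omega(C)}$ under ETH. These guarantees concern computation for given model predictions. They do not assert that self-training converges to the true class probabilities. We have not run experiments, and the additive polynomial in Theorem 3.2 has a large degree. When $C$ is close to $K$, the algorithm of Chen et al. (2026b) remains faster at constant accuracy.

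## A. Proof of Theorem 3.1

Let $\eta=(\varepsilon\delta/K)^{c}$ for a sufficiently large constant $c$. Replacing the zeros of $p$ by $\eta e^{-K\rho}/(KC)$ adds total weight at most $2\eta e^{-K\rho}\le2\eta F_p(s)$. After the rows are renormalized, the new value of $\log\rho$ is still absorbed by $\tilde O$. We may therefore assume $p>0$.

### A.1. Initial Scaling

**Lemma A.1.** *With probability at least $1-\eta$, one can find $\theta$ such that the row-normalized matrix $q_{ky}\propto p_{ky}e^{\theta_y}$ satisfies*

$$
\Big\|\sum_kq_{k\cdot}-s\Big\|\le\tfrac12,\qquad F_q(s)\ge e^{-A},\qquad \min_{k,y}q_{ky}\ge \frac{e^{-2\rho}}{2K}.
$$

*This can be done in time $\tilde O(KC^2)$, and also in time $\tilde O(KC\rho)$.*

*Proof.* The convex function $\Phi(\theta)=\sum_k\log\sum_yp_{ky}e^{\theta_y}-\langle s,\theta\rangle$ has gradient $\sum_kq_{k\cdot}-s$ and Hessian at most $KI$. Moreover, $F_q(s)=F_p(s)e^{-\Phi(\theta)}$.

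The function is invariant under constant shifts and is at least $\max\theta-\min\theta-K\rho$, so it has a minimizer $\theta^*$. If $\|\nabla\Phi(\theta)\|\le1/2$, every column of $q$ sums to at least $1/2$. This forces $\max\theta-\min\theta\le\rho+\log 2K$, which gives the third bound and also applies to $\theta^*$.

At $\theta^*$, repeat column $y$ of $q^*$ exactly $s_y$ times and divide it by $s_y$. The result is doubly stochastic. By the Egorychev–Falikman theorem, its permanent is at least $K!/K^K\ge e^{-K}$. Thus

$$
F_{q^*}(s)\ge\prod_y \frac{s_y^{s_y}e^{-s_y}}{s_y!}\ge(eK)^{-C}.
$$

It now suffices to achieve $\|\nabla\Phi\|\le1/2$ and $\Phi-\min\Phi\le1$. Both follow from $\Phi-\min\Phi\le1/(8K)$.

Lee et al. (2015) minimize a convex function on a box in $\mathbb R^C$, within $\alpha$ times its range, using $O(C\log(C/\alpha))$ gradient evaluations and $C^3\operatorname{polylog}(C/\alpha)$ further operations in expectation. Truncation and repetition give the first time bound.

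Cohen et al. (2017) scale a matrix with $m$ nonzero entries to prescribed margins in time $\tilde O(m\log\kappa)$, with polylogarithmic dependence on the accuracy. Here $\kappa$ bounds the ratios of the optimal scaling factors, so $\log\kappa=O(\rho+\log K)$. Accuracy $1/\operatorname{poly}(K\rho)$ suffices, because $\Phi(\theta)-\Phi(\theta^*)\le\langle\nabla\Phi(\theta),\theta-\theta^*\rangle$. ∎

### A.2. Inequalities for Exact Counts

In this subsection the bag is arbitrary. It has any finite number of instances, labels $\{0,\dots,C\}$, probabilities $q\ge0$, and a count vector $s$ with $F(s)>0$. Here $e_0$ is the unit vector of label $0$. Dropping that coordinate recovers the convention of Section 3.3.

**Lemma A.2.** *Suppose that $F(s+e_0-e_a)/F(s)\in[1/\kappa,\kappa]$ for all $a$. With $\Lambda=8\kappa^2$, for all $d,a,k$,*

$$
F(s+e_d-e_a)\le\Lambda F(s),\qquad F^{-k}(s-e_a)\le\Lambda F(s). \tag{3}
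$$

*Proof.* For arbitrary nonnegative weights and count vectors with $u_y>v_y$, we claim that

$$
F(u)F(v)\le\sum_b(v_b-u_b)_+\,F(u-e_y+e_b)\,F(v+e_y-e_b). \tag{4}
$$

The quantity $u!F(u)$ is the weight of all bijections from the instances to the slots $U=\{(b,i):1\le i\le u_b\}$. Define $V$ likewise. Given bijections to $U$ and to $V$, the alternating path from $(y,u_y)$ ends at a slot $(b,i)\in V\setminus U$. Exchanging the two bijections along this path preserves the product of their weights, and is injective for fixed $(b,i)$. The factorials change by the factor $(u_b+1)(v_y+1)/(u_yv_b)\le1$. This proves (4).

The first bound in (3) is immediate if $d\in\{0,a\}$. Otherwise, (4) with $y=d$ gives

$$
F(s+e_d-e_a)\,F(s+e_0-e_d)\le2F(s)\,F(s+e_0-e_a),
$$

and the bound follows.

For the second bound, add a copy of instance $k$. Add also a label $*$ with weight one for these two instances and zero for all others. Apply (4) to the enlarged bag with $u=s-e_a+2e_*$, $v=s+e_0$ and $y=*$. This gives

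$$
F^{-k}(s-e_a)\sum_bq_{kb}F(s+e_0-e_b)\le8F(s)F(s+e_0-e_a).
$$

The sum on the left is at least $F(s)/\kappa$. ∎

A *configuration* with count vector $t$ is a triple $(Y,Y',\sigma)$ with $S(Y)=S(Y')=t$. We view each index $k$ as an arc from $Y'_k$ to $Y_k$, and $\sigma$ specifies a linear order of the outgoing arcs at each label. Every pair $(Y,Y')$ admits $t!$ choices of $\sigma$.

Part 1 of the next lemma is the classical correspondence with heaps of cycles (Cartier & Foata, 1969; Viennot, 1986).

**Lemma A.3.**

1. *The arcs have a unique partition into simple directed cycles, loops included, that can be listed consistently with $\sigma$.*
2. *Reverse a cycle by exchanging $Y_k$ and $Y'_k$ on its arcs, keeping the order of the cycles at every label. These reversals are commuting involutions, and they preserve the partition.*
3. *Fix $k$, $d$ and $(Z,Z')$. At most $t!$ configurations have the following property: the cycle containing $k$ visits $d$, and exchanging $Y,Y'$ on its arcs from $d$ up to but excluding $k$ yields $(Z,Z')$.*

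*Proof.* For existence, follow first outgoing arcs until a label repeats, remove the resulting cycle, and continue. This is possible because in-degrees and out-degrees remain equal.

We prove uniqueness in a form that allows an arc to have two heads. A *piece* is a set of arcs with distinct tails, whose heads lie among these tails, and which is strongly connected. We claim that given orders at the tails admit at most one partition into pieces with a consistent listing.

Take two such listings. Let $P$ be the first piece of one. Let $Q$ be the earliest piece of the other that shares a vertex with $P$. At every common vertex both use the first outgoing arc, so the heads of that arc are common vertices too. Strong connectivity gives $P=Q$. Deleting this piece and using induction proves the claim. Parts 1 and 2 follow.

For part 3, let $c=Z'_k$ and $b=Z_k$. In the digraph of $(Z,Z')$, replace arc $k$ by an arc with tail $d$ and heads $b$ and $c$. The modified digraph depends only on $(Z,Z',k,d)$. The partly reversed cycle becomes a piece on the same vertices: it consists of the new arc and of paths from $b$ and from $c$ to $d$.

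The original listing induces orders at the tails of the modified digraph, and there are at most $t!$ possibilities for them. By the claim, these orders determine the pieces. The path from $c$ to $d$ in the piece containing $k$ identifies the exchanged arcs, and hence $(Y,Y')$. The order of the pieces at each label then gives $\sigma$. ∎

For a function $f$ on labelings, define

$$
\mathcal D_d(f)=\frac1{F(s)}\sum_c\ \sum_{S(Z)=s+e_d-e_c}\ \sum_k q(Z)\,q_{kc}\big(f(Z^{k\to c})-f(Z)\big)^2 .
$$

**Lemma A.4.** *If $F(s+e_d-e_a)>0$, then $\pi_s$ and $\pi_{s+e_d-e_a}$ can be coupled so that every label gains at most one instance and loses at most one. Moreover, under (3),*

$$
2\operatorname{Var}_{\pi_s}f\le\Lambda\sum_d\mathcal D_d(f), \tag{5}
$$

$$
\sum_{S(Y)=s+e_d-e_a}\frac{q(Y)}{F(s)}\big(f(Y)-\pi_sf\big)^2\le2\Lambda\big(\operatorname{Var}_{\pi_s}f+C\,\mathcal D_d(f)\big). \tag{6}
$$

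*Proof.* Draw $Y,Y'\sim\pi_s$ independently, and draw $\sigma$ uniformly. Reversals preserve this law, and reversing all cycles exchanges $Y$ and $Y'$.

Enflo's (1969) inequality states that $\mathbb E(g(x)-g(-x))^2\le\sum_i\mathbb E(g(x)-g(x^i))^2$, where $x$ is uniform on $\{\pm1\}^m$ and $x^i$ has coordinate $i$ flipped. Applying it to each orbit of the reversals gives

$$
2\operatorname{Var}_{\pi_s}f\le\mathbb E\sum_\gamma\big(f(Y)-f(Y^\gamma)\big)^2,
$$

where $Y^\gamma$ results from reversing the cycle $\gamma$.

Starting at a vertex $d$ of $\gamma$, change the labels one arc at a time. Just before an arc $k$ with tail $c$ is changed, the current labeling $Z$ has counts $s+e_d-e_c$. Apply Cauchy–Schwarz and average over the starting vertex. The length of $\gamma$ cancels, leaving

$$
\big(f(Y)-f(Y^\gamma)\big)^2\le\sum_{d\in\gamma}\sum_{k\in\gamma}\big(f(Z^{k\to c})-f(Z)\big)^2 .
$$

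The complementary labeling $Z'$ has counts $s-e_d+e_c$. It satisfies $Z'_k=c$ and $q(Z)q(Z')=q(Y)q(Y')$. By Lemma A.3(3), the total probability attached to $(d,Z,k)$ is at most

$$
\frac{q(Z)\,q_{kc}F^{-k}(s-e_d)}{F(s)^2}.
$$

Together with (3), this proves (5).

For the remaining claims, assume $a\ne d$ and $F(s+e_d-e_a)>0$, since the other cases are immediate. Draw $Y\sim\pi_s$ and $Y'\sim\pi_{s+e_d-e_a}$ independently. Add an index $*$ with $Y_*=d$ and $Y'_*=a$, so that both count vectors become $s+e_d$. Draw $\sigma$ uniformly, and let $\gamma$ be the cycle containing $*$.

Reversing $\gamma$ is a weight-preserving bijection onto the configurations with $(Y_*,Y'_*)=(a,d)$. Hence $Y^\gamma$, without $*$, has law $\pi_{s+e_d-e_a}$. Since $\gamma$ is simple, this is the required coupling.

Now change the at most $C$ ordinary arcs of $\gamma$ in order, starting from $d$. As above, the probability attached to $(Z,k)$ is at most

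$$
\frac{q(Z)\,q_{kc}F^{-k}(s-e_a)}{F(s)F(s+e_d-e_a)} .
$$

Therefore

$$
\frac{F(s+e_d-e_a)}{F(s)}\,\mathbb E\big(f(Y^\gamma)-f(Y)\big)^2\le C\Lambda\mathcal D_d(f).
$$

The inequality $(x+y)^2\le2x^2+2y^2$ and (3) give (6). ∎

### A.3. The Walk

We return to the setting of Section 3.3. Let $\deg(x)$ be the total conductance at $x$, with loops counted once, and let $\mathrm{Vol}=\sum_x\deg(x)$. The transition operator $P$ is reversible with respect to $\mu=\deg/\mathrm{Vol}$. Write $\mathcal E(f)=\langle f,(I-P)f\rangle_\mu$ and $r_{da}=\sum_YW(d,a,Y)$. Let $\lambda_a$ be the law $W(0,a,\cdot)/r_{0a}$.

**Lemma A.5.** *If $z$ is balanced at $\beta$, then $T\le\mathrm{Vol}=O(T)$. Moreover, for every $f$ and every $a\in\{0,\dots,C\}$,*

$$
\operatorname{Var}_\mu f+(\lambda_af-\mu f)^2\le O(T)\,\mathcal E(f).
$$

*Proof.* We represent the Gaussian penalty as a limit of exact count constraints. Form a bag with labels $\{0,\dots,C\}$ in which the original instances have probabilities $\tilde q$. For every $a\in[C]$ and $-N<j\le N$, add an auxiliary instance that takes label $a$ or $0$ with odds $z_ae^{-\beta(2j-1)}:1$. Prescribe the counts $\hat s_a=s_a+N$ and $\hat s_0=CN$.

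Jacobi's triple product identity states that

$$
\prod_{j\ge1}\big(1+xe^{-\beta(2j-1)}\big)\big(1+x^{-1}e^{-\beta(2j-1)}\big)
=\frac{\sum_{i\in\mathbb Z}e^{-\beta i^2}x^i}{\prod_{j\ge1}(1-e^{-2\beta j})}.
$$

Thus, for fixed $i$ and $N\to\infty$, the probability that $N+i$ auxiliary instances take label $a$ is proportional to $z_a^i(e^{-\beta i^2}+o(1))$.

Consider the enlarged labelings with counts $\hat s+e_d-e_a$ and original labels $Y$. Since $\tilde q(Y)\propto q(Y)\prod_yz_y^{S_y(Y)}$, their total probability divided by the probability of $\hat s$ converges to $W(d,a,Y)$. Balance gives $r_{0a}\in[e^{-3},e^3]$. Hence Lemma A.2 applies with $\kappa=e^4$ for large $N$.

Lift $f$ to the enlarged bag by ignoring the individual auxiliary labels. Let $\Gamma_d$ be the sum of conductance times squared increment of $f$ over the edges of root $d$, before the multiplication by $C$. In the limit, the original instances contribute to $\mathcal D_d$ twice the relabeling part of $\Gamma_d$.

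Consider an auxiliary instance that takes label $a$ with probability $u$. Its moves join two labelings that project to the ends of a slack edge. The weight of either move is $u(1-u)$ times the sum of the probabilities of these two labelings. As a function of the log odds, $u(1-u)$ is unimodal, with maximum $1/4$ and integral one. Its sum over the auxiliary instances of class $a$ is therefore at most $1/4+1/(2\beta)\le B$.

It follows that $\limsup_N\mathcal D_d\le2\Gamma_d$. Put $g=(f-\nu_\beta f)^2$ and $V_{da}=\sum_YW(d,a,Y)g(d,a,Y)$. The walk has finitely many states, so we may pass to the limit in (3), (5) and (6):

$$
r_{da}=O(1),\qquad \operatorname{Var}_{\nu_\beta}f=O\Big(\sum_d\Gamma_d\Big),\qquad V_{da}=O\big(\operatorname{Var}_{\nu_\beta}f+C\Gamma_d\big). \tag{7}
$$

Let $\omega_0=C$, $\omega_d=1$ for $d\ge1$, and $\Gamma=\sum_d\omega_d\Gamma_d=2\,\mathrm{Vol}\cdot\mathcal E(f)$. Let $m_0=CB$ and $m_a=B+\sum_k\tilde q_{ka}$ for $a\ge1$. Then $\sum_d\omega_d=2C$ and $\sum_am_a\le2T/C$. Consequently,

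$$
T\le\mathrm{Vol}\le T+2\sum_{d,a}\omega_dm_ar_{da}=O(T).
$$

On a slack edge $xy$, use $g(x)+g(y)\le3g(x)+2(f(x)-f(y))^2$ and its symmetric version. Together with (7), this gives

$$
\sum_x\deg(x)g(x)\le T\operatorname{Var}_{\nu_\beta}f+3\sum_{d,a}\omega_dm_aV_{da}+2\Gamma=O(T\Gamma).
$$

So $\mu g=O(\Gamma)$, which bounds both $\operatorname{Var}_\mu f$ and $(\mu f-\nu_\beta f)^2$. Finally, $(\lambda_af-\nu_\beta f)^2\le V_{0a}/r_{0a}=O(\Gamma)$, because $C\Gamma_0\le\Gamma$. ∎

One step of the walk takes time $O(\log K)$ after $O(KC)$ preparation. Indeed, relabeled instances are drawn from the fixed columns of $\tilde q$. The conductance of each slack edge at $x$, divided by $W(x)$, depends on only one coordinate of $S(Y)$, with a correction when that coordinate is the root. A step changes at most two coordinates. Binary trees of partial sums therefore maintain the transition law and $\deg(x)/W(x)$.

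Write $\chi(\alpha\mid\nu)=\sum_Y\alpha(Y)^2/\nu(Y)$.

**Lemma A.6.** *Let $z$ be balanced at $\beta$.*

1. *Given $h\ge0$, a procedure of cost $\tilde O(T(1+h))$ maps every input law $\alpha$ with $\chi(\alpha\mid\nu_\beta)\le e^h$ to a law within total variation $\eta$ of $\nu_\beta$.*
2. *Given $Y\sim\nu_\beta$ and $0<\xi\le1$, a procedure of cost $\tilde O(T/\xi^2)$ estimates all $\zeta_a(\beta)$ within $\xi$, with probability at least $1-\eta$.*

*Proof.* Lemma A.5 gives spectral gap $\Omega(1/T)$, and $\mu=\Omega(\nu_\beta)$ on closed states. After $O(T(h+\log(1/\eta)))$ steps, the law is within $\eta/2$ of $\mu$. We may thus analyze a stationary walk. For such a walk, events separated by $n$ steps have covariance at most $e^{-\Omega(n/T)}$ in absolute value.

For part 1, inspect the walk $m=O(\log(1/\eta))$ times, $n=\tilde O(T)$ steps apart. Accept a closed state $Y$ with probability $T\nu_\beta(Y)/\deg(Y)$, and return the first accepted state. Each inspection accepts $Y$ with probability $(T/\mathrm{Vol})\nu_\beta(Y)$. The total variation error is at most $(1-T/\mathrm{Vol})^m+O(me^{-\Omega(n/T)})\le\eta/2$.

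For part 2, let $h_a=W/\deg$ on the states $(0,a,Y)$, and let $h_a=0$ elsewhere. Then $e^{\zeta_a}=z_a\,\mu h_a/\mu h_0$. The function $\varphi=h_a/\mu h_a-1$ satisfies $\langle\varphi,f\rangle_\mu=\lambda_af-\mu f$. Applying Lemma A.5 to $f=(I-P)^{-1}\varphi$ gives

$$
\sum_{i\ge0}\langle\varphi,P^i\varphi\rangle_\mu=O(T).
$$

The terms are nonnegative because the walk is lazy. An average of $h_a$ over $O(T/\xi^2)$ steps therefore has relative error at most $\xi/4$, except with probability $1/16$.

Take the median of $m$ such averages, separated by gaps of $n$ steps. It fails with probability at most $2^m(4^{-m}+me^{-\Omega(n/T)})$. Choose $m=O(\log(C/\eta))$ and $n=O(Tm)$, and take a union bound over $a$. One trajectory serves all $a$, since at most one $h_a$ is nonzero at each state. ∎

### A.4. Learning the Offsets

Let $H(Y)=\|S(Y)-s\|^2$.

**Lemma A.7.** *The schedule has the following properties.*

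1. *$J=\tilde O(C)$ and $\sum_jT_{\beta_j}=\tilde O(KC^2)$.*
2. *$\nu_\beta H\le D(\beta)$ for $0<\beta\le A$, and $G_{\beta_0}(s)\ge1/e$.*
3. *$|\zeta_a(\beta_0)|\le1$, and $|\zeta_a(\beta)-\zeta_a(\beta_j)|\le1$ for $\beta\in[\beta_j,\beta_{j+1}]$.*
4. *$\chi(\nu_\beta\mid\nu_{\beta+\Delta})\le e^2$ for $\beta\in[\beta_0,A]$ and $0\le\Delta\le1/D(\beta)$.*

*Proof.* Before the last stage, $\beta_{j+1}\ge(1+1/(2A))\beta_j$ and $\beta_j\ge(j+1)/(K+4)$. Hence $J=\tilde O(C)$ and $\sum_j1/\beta_j=\tilde O(K)$. This gives part 1.

Let $t=s$ or $t=s-e_a$. The function $-\log G_\beta(t)$ is increasing and concave in $\beta$, vanishes at zero, and is at most $A+\beta$. Its slope at zero is $\mathbb E_q\|S-t\|^2\le K+4$. Its slope at $\beta\le A$ thus lies in $[0,D(\beta)]$. This gives parts 2 and 3.

For part 4, note that $\Delta\le\beta$ and $\chi(\nu_\beta\mid\nu_{\beta+\Delta})\le G_{\beta-\Delta}(s)/G_\beta(s)$. Either $\Delta\le1/(K+4)$, or $\Delta\le\beta/(2A)$ and the slope on $[\beta-\Delta,\beta]$ is at most $4A/\beta$. In both cases the ratio is at most $e^2$. ∎

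**Lemma A.8.** *Algorithm 1 can be run in time $\tilde O(KC^{5/2})$ so that, with probability $1-O(J^2\eta)$, every $z^{j+1}$ is balanced throughout $[\beta_j,\beta_{j+1}]$.*

*Proof.* Let the noise have variance $\sigma^2=1/(2\log(2C/\eta))$. Step 1 uses Lemma A.6(2) with $\xi=C^{-1/4}$. Step 3 uses Lemma A.6(1) with

$$
h=2+\sqrt C/\sigma^2+2\log(1/\eta).
$$

The total cost is $\tilde O(\sqrt C\sum_jT_{\beta_j})=\tilde O(KC^{5/2})$.

We show inductively that $(z^j,Y^j)$ is within total variation $O((j+1)\eta)$ of an independent pair in which $z^j$ is balanced and $Y^j\sim\nu_{\beta_j}$. For $j=0$, this follows from Lemma A.7, with $O(\log(1/\eta))$ rejection trials.

Assume the ideal law at stage $j$, and condition on $z^j$. If Step 1 fails, replace its output by $\zeta(\beta_j)$ in the analysis. This changes the law by at most $\eta$. Except with probability $\eta$, all noise coordinates have absolute value at most one. In that case $z^{j+1}$ is balanced on $[\beta_j,\beta_{j+1}]$ by Lemma A.7(3).

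Let $\mathcal N$ be the Gaussian law with mean $\zeta(\beta_j)$ and covariance $\sigma^2I$. Let $u(Y,x)$ be the density of $x=\log z^{j+1}$ given $Y^j=Y$, relative to $\mathcal N$. It is a mixture of Gaussian likelihood ratios whose shifts have squared norm at most $C\xi^2=\sqrt C$. By Jensen's inequality, $\int u(Y,x)^2\,d\mathcal N\le e^{\sqrt C/\sigma^2}$.

Let $\alpha_x$ be the law of $Y^j$ given $x$. Cauchy–Schwarz and Lemma A.7(4) give

$$
\mathbb E\sqrt{\chi(\alpha_x\mid\nu_{\beta_{j+1}})}
=\int\Big(\sum_Y\frac{\nu_{\beta_j}(Y)^2u(Y,x)^2}{\nu_{\beta_{j+1}}(Y)}\Big)^{1/2}d\mathcal N
\le\eta\, e^{h/2}.
$$

By Markov's inequality, $\chi(\alpha_x\mid\nu_{\beta_{j+1}})\le e^h$ except with probability $\eta$. Thus, outside a set of $x$ of probability $O(\eta)$, the conditional law of $Y^{j+1}$ is within $\eta$ of $\nu_{\beta_{j+1}}$. This completes the induction, and a union bound over the stages finishes the proof. ∎

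### A.5. Sampling and Estimation

Condition on successfully learned offsets, and use fresh randomness from now on. Consider any sequence $\beta_0=b_0\le b_1\le\dots\le b_n\le A$ with $b_{i+1}-b_i\le1/D(b_i)$. Draw $Y_{[0]}$ by rejection. Obtain $Y_{[i]}$ from $Y_{[i-1]}$ by Lemma A.6(1) at $b_i$, with $h=2+2\log(1/\eta)$.

By induction, the law of $Y_{[i]}$ is within $(i+1)\eta$ of $\nu_{b_i}$. Moreover, if $U\in[0,1]$ depends only on earlier samples and $v$ takes values in $[0,1]$, then

$$
\mathbb E[U\,v(Y_{[i]})]=\mathbb E[U]\cdot\nu_{b_i}v+O(n\eta). \tag{8}
$$

To see this, remove mass $O(n\eta)$ from the measure $\mathbb E[U;\,Y_{[i-1]}=\cdot\,]$ so that it is dominated by $\nu_{b_{i-1}}$. Either the remainder has mass below $\eta$, or its normalization $\alpha$ satisfies $\chi(\alpha\mid\nu_{b_i})\le e^2/\eta^2$. In the latter case Lemma A.6(1) applies.

**Part 1.** Follow the schedule, and then repeat the value $A$ another $O(\log(1/\delta))$ times. Return the first sample at $A$ that has counts $s$. Equations (2) and (8) give the claim.

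**Part 2.** Repeat the value $A$ another $O(\varepsilon^{-2})$ times, at cost $\tilde O(KC)$ each. Divide the frequency of $\{S=s,\,Y_k=y\}$ by that of $\{S=s\}$. By (2), (8) and Chebyshev's inequality, each ratio is within $\varepsilon$ of $w_{ky}$ with probability at least $3/4$. Take medians over $O(\log(KC/\delta))$ independent passes.

**Part 3.** Put $m(\beta)=\nu_\beta H$, so that $m'(\beta)=-\operatorname{Var}_{\nu_\beta}H$. Then

$$
\log F_p(s)=\Phi(\theta)+\log G_{\beta_0}(s)+\log\nu_A(S=s)-\int_{\beta_0}^Am(\beta)\,d\beta .
$$

The second and third terms are logarithms of means of $[0,1]$-valued variables, and both means are at least $1/e$. They require $O(\varepsilon^{-2})$ samples from $q$ and from $\nu_A$, respectively.

For the integral we use a telescoping variance bound, in the spirit of Huber (2015). Divide every $[\beta_j,\beta_{j+1}]$ into $N\ge4$ equal cells. Let cell $i$ have length $\Delta_i$, and let $d_i$ be the decrease of $m$ across it. Choose $b_i$ uniformly and independently in cell $i$. This sequence satisfies the required spacing, because $\beta_{j+1}\le2\beta_j$. Estimate the integral by $\sum_i\Delta_iH(Y_{[i]})$.

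With exact independent samples this estimator is unbiased. Its $i$th term has variance at most $\Delta_id_i+(\Delta_id_i)^2$. By Lemma A.7(2), $\Delta_i\le1/(N\max\{m(\beta),2\})$ throughout cell $i$. The total variance is therefore at most

$$
2\sum_i\Delta_id_i\le\frac2N\int_0^{K+4}\frac{dx}{\max\{x,2\}}=O\Big(\frac{\log K}N\Big).
$$

Since $H\le2K^2$, equation (8) shows that the actual samples change the first two moments by at most $\operatorname{poly}(K,N)\,\eta$. Taking $N=O(\varepsilon^{-2}\log K)$ gives total error at most $\varepsilon$ with probability at least $3/4$. The cost is $\tilde O(N\sum_jT_{\beta_j})=\tilde O(KC^2/\varepsilon^2)$. The median of $O(\log(1/\delta))$ independent passes completes the proof of Theorem 3.1. ∎

## B. Proof of Theorem 3.2

It suffices to obtain a factor $e^{O(\varepsilon)}$ with failure probability $O(\delta)$. Compute $q$ by Lemma A.1 in time $\tilde O(KC\rho)$. For a sufficiently large constant $c_0$, put

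$$
L=A+2\rho+3\log\frac{2K}{\varepsilon\delta},\qquad \tau=\frac{c_0C^4L}{\varepsilon^2}.
$$

Computing all $c_{ab}=\sum_jq_{ja}q_{jb}$ directly would be too slow. Instead, draw one $Y\sim q$, and join classes $a<b$ if $\sum_{j:Y_j=a}q_{jb}\ge2\tau$. This takes time $O(KC)$. By Chernoff's bound, with probability at least $1-\delta$, every joined pair has $c_{ab}\ge\tau$ and every other pair has $c_{ab}\le4\tau$. We assume this event.

Call the connected components *groups*, and let $U(a)$ be the group of $a$. The *merged bag* has probabilities $Q_{jU}=\sum_{a\in U}q_{ja}$ and counts $\bar s_U=\sum_{a\in U}s_a$.

Fix an instance $k$, and write $f=F_q^{-k}$ and $\bar f=F_Q^{-k}$. In the bag without $k$, let $\mathbb E_t$ denote expectation given counts $t$, and let $X_{ab}=\sum_{j\ne k:\,Y_j=a}q_{jb}$. Relabeling one instance gives the identity

$$
f(t)\,\mathbb E_tX_{ab}=f(t-e_a+e_b)\,\mathbb E_{t-e_a+e_b}X_{ba}. \tag{9}
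$$

Since $F_q(s)=\sum_bq_{kb}f(s-e_b)$, some $b$ has $f(s-e_b)\ge e^{-A}$. Applying (9) at $t=s-e_b$ gives, for every $a$,

$$
f(s-e_a)\ge \frac{e^{-A}\min_{j,y} q_{jy}}K\ge\frac K\varepsilon\,e^{-L}. \tag{10}
$$

**Lemma B.1.** *The ratios $\bar f(\bar s-e_{U(a)})/f(s-e_a)$, for $a\in[C]$, agree within a factor $e^{O(\varepsilon)}$.*

*Proof.* Call a vector $e_b-e_a$ a *move*, and let $\ell(t)=L-\log f(t)$. Suppose that $c=c_{ab}\ge100\,\ell(t)$, and let $X$ be $X_{ab}$ or $X_{ba}$.

Under $q$, the variable $X$ is a sum of independent $[0,1]$-valued terms, and its mean lies in $[c-1,c]$. For $|\lambda|\le1$, Jensen's inequality gives

$$
\lambda(\mathbb E_tX-\mathbb EX)\le\log\frac{\mathbb E e^{\lambda(X-\mathbb EX)}}{f(t)}\le\lambda^2c+\ell(t).
$$

Thus $|\mathbb E_tX-\mathbb EX|\le2\sqrt{c\,\ell(t)}$. By the coupling in Lemma A.4, one move changes the conditional mean of $X$ by at most one. Within two moves of $t$, all these means are therefore within $5\sqrt{c\,\ell(t)}\le c/2$ of $c$.

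Let $u=e_b-e_a$, and let $t'$ be a count vector one move from $t$. Equation (9) shows that $f(t+u)$ and $f(t'+u)$ are positive, and that

$$
\big|\sqrt{\ell(t+u)}-\sqrt{\ell(t)}\big|\le\frac{20}{\sqrt c},\qquad
\Big|\log\frac{f(t+u)}{f(t)}-\log\frac{f(t'+u)}{f(t')}\Big|\le\frac4c . \tag{11}
$$

Take a maximum spanning forest of the joined pairs, with weights $c_{ab}$. For a forest edge $e$, let $I_e$ be one side of its tree after $e$ is deleted. Every pair separated by $I_e$ has weight at most $4c_e$. Hence the number of labels in $I_e$ has variance at most $C^2c_e$ under $q$.

Let $\mathcal V$ be the set of integer vectors that sum to zero on each group. Then

$$
\bar f(\bar s-e_{U(a)})=\sum_{v\in\mathcal V}f(s-e_a+v).
$$

Each $v\in\mathcal V$ is obtained by making $n_e=|\sum_{y\in I_e}v_y|$ moves along each forest edge $e$. Call $v$ *small* if $n_e\le c_1C\sqrt{c_eL}$ for all $e$. For a large constant $c_1$, Bernstein's inequality and Lemma A.1 bound the contribution of all other $v$ by $Ce^{-L}$. By (10), this is at most $\varepsilon f(s-e_a)$.

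For small $v$, perform its moves starting from $s-e_a$. Initially $\ell\le2L$. By induction and the first bound in (11), $\sqrt\ell=O(C^2\sqrt L)$ throughout. For large $c_0$ this keeps $\ell\le\tau/100$, so (11) applies at every move. Its second bound gives, for every $a'$,

$$
\Big|\log\frac{f(s-e_a+v)}{f(s-e_a)}-\log\frac{f(s-e_{a'}+v)}{f(s-e_{a'})}\Big|
\le\sum_e\frac{4n_e}{c_e}\le4c_1C^2\sqrt{L/\tau}\le\varepsilon .
$$

Summing over the small $v$ proves the lemma. ∎

We now construct the core. Let $U_j$ be a most likely group of instance $j$, called its *home*. For $V\ne U_j$, put $\lambda_{jV}=Q_{jV}/Q_{jU_j}$. Then

$$
\sum_{j,V}\lambda_{jV}\le C\sum_j\Big(1-\sum_UQ_{jU}^2\Big)=C\sum_{U(a)\ne U(b)}c_{ab}\le4C^3\tau .
$$

Let $m=\lceil4e^2C^3\tau\rceil$ and $N=m+\lceil m^2/\varepsilon\rceil$. For every ordered pair $U\ne V$, keep the $N$ instances with home $U$ that have the largest $\lambda_{jV}$, or all of them if there are fewer. Discard the instances that are kept for no pair.

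Let $\Lambda_{UV}$ be the sum of $\lambda_{jV}$ over the discarded instances with home $U$. For every pair, add $N$ artificial instances with weight $1$ on their home $U$, weight $\Lambda_{UV}/N$ on $V$, and weight zero elsewhere. The kept and artificial instances form the **core**. It has at most $2C^2N$ instances and does not depend on $k$.

For a collection $\mathcal B$ of instances, let $Z_{\mathcal B}(x)$ be the total weight $\prod\lambda_{jV}$ of all ways in which distinct instances leave their homes with net effect $x$ on the counts. Put $x_{kV}=\bar s-\sum_{j=1}^Ke_{U_j}+e_{U_k}-e_V$. Then

$$
\bar f(\bar s-e_V)=Z_{\mathrm{bag}\setminus k}(x_{kV})\prod_{j\ne k}Q_{jU_j}. \tag{12}
$$

**Lemma B.2.** *For every $k$ and $V$, we have $Z_{\mathrm{core}\setminus k}(x_{kV})=e^{O(\varepsilon)}Z_{\mathrm{bag}\setminus k}(x_{kV})$. If $k$ was discarded, $\mathrm{core}\setminus k$ means the whole core.*

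*Proof.* In either collection, the terms with more than $m$ departures have total weight at most $\sum_{i>m}(4C^3\tau)^i/i!\le e^{-L}$. By (10) and (12), this is at most $\varepsilon Z_{\mathrm{bag}\setminus k}(x_{kV})$.

Fix the numbers $n_{UV}$ of departures of each type, with total at most $m$, and list these departures as requests. Up to the factor $\prod n_{UV}!$, their contribution is the weighted sum over all assignments of distinct instances to the requests.

Relax this sum by allowing discarded and artificial instances to be used repeatedly, and by allowing $k$ if it was discarded. The relaxed sums for the bag and the core are equal, because these instances now enter only through $\Lambda_{UV}$.

Draw a relaxed assignment in proportion to its weight, and condition on all requests but one. In the core, the remaining request picks an already used artificial instance with probability at most $m/N$. In the bag, at most $m$ discarded choices are forbidden. If there is one, then at least $N-m$ kept instances are available, each weighing at least as much as any discarded choice. A forbidden choice thus has probability at most $m/(N-m)$.

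By a union bound over the requests, both unrelaxed sums are at least $1-\varepsilon$ times the common relaxed sum. ∎

By (1), (12) and the two lemmas,

$$
w_{ka}=e^{O(\varepsilon)}\,\frac{q_{ka}\,Z_{\mathrm{core}\setminus k}(x_{kU(a)})}{\sum_bq_{kb}\,Z_{\mathrm{core}\setminus k}(x_{kU(b)})}.
$$

All discarded instances together require at most $C^2$ distinct values of $Z$, and each kept instance requires at most $C$. Every value is a positive count likelihood of a bag of size at most $2C^2N$, up to known factors. Theorem 3.1(3) approximates all of them within the additive polynomial time stated in Theorem 3.2. Selecting the kept instances and writing the weights takes time $\tilde O(KC)$. ∎

## C. Proof of Theorem 3.3

Under ETH, no algorithm decides whether an $n$-vertex graph has an $m$-clique in time $g(m)n^{o(m)}$ (Chen et al., 2006). We reduce this problem to the computation of $F_p(s)$ with $C=2m+2$ and $K=n^{O(1)}$.

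**Lemma C.1.** *Let $P>D$ be a prime, and let $\psi\in\mathbb F_P[x_1,\dots,x_5]$ have constant term one and degree at most $D$. In time $\operatorname{poly}(P)$, one can find at most $(D+1)^5P$ factors of the form $1+\langle v,x\rangle$ whose product agrees with $\psi$ in all degrees up to $D$.*

*Proof.* Work modulo the monomials of degree above $D$. Since $P>D$, the truncated logarithm is a bijection that takes products of polynomials with constant term one to sums of polynomials with constant term zero.

For $1\le|\alpha|\le D$, the coefficient of $x^\alpha$ in $\log(1+\langle v,x\rangle)$ is a fixed nonzero multiple of $v^\alpha$. The functions $v\mapsto v^\alpha$ are linearly independent on $\{0,\dots,D\}^5$. These logarithms therefore span all polynomials with constant term zero.

Linear algebra now gives $\log\psi=\sum_vn_v\log(1+\langle v,x\rangle)$ with $0\le n_v<P$. Exponentiating proves the lemma. ∎

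Let the graph have vertex set $[n]$, with $2\le m\le n$. Introduce variables $u$ and $x_i,y_i$ for $i\in[m]$, and define

$$
E_{ij}=\sum_{(a,b)\text{ adjacent}}x_i^ay_i^{a^2}x_j^by_j^{b^2},\qquad
V_i=\sum_{a=1}^nx_i^{(m-1)(n-a)}y_i^{(m-1)(n^2-a^2)} .
$$

Let $r=m+\binom m2$, and let $N$ be the coefficient of

$$
u^r\prod_ix_i^{(m-1)n}y_i^{(m-1)n^2}\qquad\text{in}\qquad\prod_{i<j}(1+uE_{ij})\prod_i(1+uV_i).
$$

A contributing term picks a vertex $a_i$ from each $V_i$ and an edge $(a_{ij},a_{ji})$ from each $E_{ij}$. The exponents force $\sum_{j\ne i}a_{ij}=(m-1)a_i$ and $\sum_{j\ne i}a_{ij}^2=(m-1)a_i^2$. Hence $\sum_{j\ne i}(a_{ij}-a_i)^2=0$. Thus $N\le n^m$ is the number of ordered $m$-cliques.

Let $D=O(n^4)$ be the degree of the target monomial, and let $P$ be any of the first $m$ primes above $D$. Each of the $r$ factors involves at most five variables. Truncate them at degree $D$, apply Lemma C.1, and pad with factors equal to one. This gives exactly $K=r(D+1)^5P=n^{O(1)}$ affine factors.

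Homogenize them with one further variable, and represent all coefficients by integers in $\{1,\dots,P\}$. These coefficients form a positive $K\times(2m+2)$ matrix $p$. Let $s$ consist of the target exponents and the entry $K-D$. Then $F_p(s)\equiv N\pmod P$, and normalizing the rows changes $F_p(s)$ by a known factor.

The product of the $m$ primes exceeds $n^m$, so the Chinese remainder theorem recovers $N$. This proves the claim for $F_p(s)$.

Finally, (1) gives $F_p(s)=p_{1y}F_p^{-1}(s-e_y)/w_{1y}$ whenever $s_y\ge1$. Removing one instance at a time computes $F_p(s)$ from $K$ exact weight computations. This proves the claim for the weights. ∎
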